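\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}

\title{On the error exponents of interleaved variable-length codes\\
over finite-state Markov channels with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ variable-length block codes, with separate encoders, interleaved on a finite-state Markov channel. A scheduler gives each channel use to one encoder, and all terminals observe states and outputs causally. For channels that are irreducible under every stationary policy and have finite divergences, the achievable rates and error exponents are characterized in single-letter form. With a common kernel, equal rates and equal exponents, the characterization reduces to one equation, which for $K=1$ is the straight line of Como, Y\"uksel and Tatikonda. For $K\ge2$, interleaving then needs strictly fewer channel uses per message than that line prescribes, unless two normalized relative value functions differ by a constant. The saving is at most a factor $2K/(K+1)$, and this factor is sharp. On some channels with intersymbol interference, and on none without it, separate encoders match a single encoder holding all the messages over an interval of rates. When the kernels differ and $K$ is part of the input, deciding achievability is NP-hard.
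\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged, but it lowers the price of reliability. Burnashev \cite{Burnashev} determined that price for variable-length block codes. Como, Y\"uksel and Tatikonda \cite{CYT} extended his theorem to ergodic finite-state Markov channels with intersymbol interference (ISI) whose state is seen at both ends. The reliability function is
\begin{equation}\label{EB}
E_B(R)=D\Big(1-\frac RC\Big),\qquad 0<R<C,
\end{equation}
where the capacity $C$ and the coefficient $D$ are the values of two Markov decision problems. Equivalently, sending $nR$ nats with error probability $e^{-nE}$ takes about $n(R/C+E/D)$ channel uses. The first term pays for communicating the message and the second for confirming it. The same paper observes that an interleaver which averages its two-state example into a DMC lowers both $C$ and $D$.

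The present paper determines how far \eqref{EB} can be improved by an interleaver that watches the state. A single code must finish communicating before it can confirm, so it has to use every state for both tasks. Two codes in different phases can divide the states between them. We consider $K$ codes with separate encoders, as on an uplink where the receiver grants each slot to one user. Under the ergodicity assumption of \cite{CYT}, and for $0<D<\infty$, we prove that the least number of channel uses per message is asymptotically
\begin{equation}\label{cost}
n\left[\frac1K\Big(\frac RC+\frac ED\Big)+\Big(1-\frac1K\Big)N(R,E)\right].
\end{equation}
Here $N$ is the value of a convex program in two occupation measures, one for each task, of which only the sum has to be stationary. As usual with interleaving, \eqref{cost} counts channel uses per message. The whole transmission lasts $K$ times as long, so there is no conflict with the converse of \cite{CYT}.

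We find exactly when \eqref{cost} is smaller than $n(R/C+E/D)$, and show that the ratio of the two is at most $2K/(K+1)$, a constant approached by two-state channels. We also identify an effect that needs ISI. A capacity-achieving policy may send a fixed letter in some state merely to steer the channel, and another encoder can use that letter as its confirmation at no cost. Formula \eqref{cost} follows from a general theorem in which each encoder has its own kernel, rate and exponent.

Earlier extensions of Burnashev's theorem mostly concern one code. Nakibo\u glu and Gallager \cite{NG} treated cost constraints, and \cite{AW,HAP1} give bounds for channels whose state is hidden from the receiver. Kudryashov \cite{Kudryashov} and Draper and Sahai \cite{DS} let a single encoder overlap the confirmation of one block with the transmission of later ones. Those schemes rely on inputs that depend on several blocks at once, which separate encoders cannot produce.

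The closest work is that of Heidari, Anastasopoulos and Pradhan \cite{HAP2} on the two-user memoryless multiple-access channel with feedback. They give multi-letter bounds, which meet for certain additive channels and for two parallel channels. They also introduce a hybrid phase in which one user confirms while the other communicates, and our scheme builds on that idea. Our model is narrower than theirs in that one encoder is active at a time. Within it we obtain an exact single-letter answer at all positive rates, for any number of encoders and with Markov memory and ISI. We know of no earlier result of this kind. Scheduling users according to the state is a classical way of increasing throughput \cite{KH}. The gain in \eqref{cost} has a different source, since all the encoders see the same channel.

Our converse splits the transmission of each message into two phases by its posterior probability, as in \cite{Burnashev,BNRT,CYT}, and follows the posterior log-odds of the true message, as in \cite{NJW}. The new difficulty is that the encoders change phase at different times, in a random order chosen adaptively, and the constraints for different orders cannot be averaged. We therefore argue along individual sample paths and extract occupation measures \cite{Borkar} from one typical path.

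Section~\ref{s2} describes the model and states the results. Section~\ref{s3} proves the converse, and Section~\ref{s4} solves the resulting optimization problem for a common kernel. Section~\ref{s5} gives a matching scheme. Section~\ref{s6} contains examples, including those that prove sharpness and NP-hardness, and Section~\ref{s7} concludes. The lemmas are proved in the appendices.

\section{Statement of the problem and main results}\label{s2}

\subsection{Shared Markov channels}

The input, output and state spaces $\mc X,\mc Y,\mc S$ are finite. We write $\mc Z=\mc S\times\mc Y$ and $[K]=\{1,\dots,K\}$. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence.

\begin{definition}
A \emph{shared Markov channel} consists of an initial state distribution and $K$ stochastic kernels $P_k(z|s,x)$ from $\mc S\times\mc X$ to $\mc Z$. For $z=(s_+,y)$, this is the probability that the channel emits $y$ and moves to $s_+$ when encoder $k$ sends $x$ in state $s$. There is \emph{no ISI} if the law of $s_+$ depends on $s$ only.
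\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
(i) For every $f:\mc S\to[K]\times\mc X$, the state chain obtained by using the encoder and input $f(s)$ in state $s$ is irreducible.
(ii) For all $s$ and $k$, the support of $P_k(\cdot|s,x)$ does not depend on $x$.
\end{assumption}

For $K=1$, (i) is the ergodicity assumption of \cite{CYT}, and (ii) says that $D<\infty$. When $D=\infty$, zero error is possible at all rates below capacity \cite{CYT}, so there is nothing to improve. We let $\lambda$ be the smallest positive entry of the kernels.

\subsection{Flows and their rewards}

A \emph{flow} is a nonnegative function $m$ on $\mc S\times[K]\times\mc X$. Omitted arguments are summed over, as in $m(s,k)$ and $m(s)$, and $|m|$ is the total mass. The flow is \emph{balanced} if
\begin{equation}\label{balance}
m(s_+)=\sum_{s,k,x,y}m(s,k,x)P_k(s_+,y|s,x),\qquad s_+\in\mc S .
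\end{equation}
By Assumption~\ref{ass}(i), every randomized stationary policy makes the state chain irreducible. Hence a nonzero balanced flow has $m(s)>0$ for all $s$, and $m/|m|$ is the stationary law of the policy $m(s,k,x)/m(s)$. Conversely, every stationary policy gives a balanced flow of unit mass.

Let $c_k(s,u)$ be the mutual information of the channel $P_k(\cdot|s,\cdot)$ under the input law $u$, and let
\[
d_k(s,x)=\max_{x'}\KL\big(P_k(\cdot|s,x)\,\|\,P_k(\cdot|s,x')\big).
\]
The information and the divergence that a flow gives to encoder $k$ are
\[
I_k(m)=\sum_{s:\,m(s,k)>0} m(s,k)\,c_k\Big(s,\frac{m(s,k,\cdot)}{m(s,k)}\Big),\qquad
J_k(m)=\sum_{s,x}m(s,k,x)\,d_k(s,x).
\]
The functional $J_k$ is linear. The functional $I_k$ is continuous, nonnegative, concave and positively homogeneous, and therefore superadditive and nondecreasing.

Let $\bR,\bE\in(0,\infty)^K$. A \emph{plan} for $(\bR,\bE)$ is a permutation $\sigma$ of $[K]$ together with balanced flows $m_0,\dots,m_K$ such that
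\begin{equation}\label{plan}
\sum_{j<\sigma(k)}I_k(m_j)\ge R_k,\qquad \sum_{j\ge\sigma(k)}J_k(m_j)\ge E_k,\qquad k\in[K].
\end{equation}
We call $j$ a \emph{stage}. Encoder $k$ communicates before stage $\sigma(k)$ and confirms from that stage on. Define
\begin{equation}\label{Theta}
\Theta(\bR,\bE)=\min\Big\{\sum_{j=0}^K|m_j|\ :\ (\sigma,m_0,\dots,m_K)\text{ is a plan for }(\bR,\bE)\Big\},
\end{equation}
with $\Theta=\infty$ if there is no plan. For fixed $\sigma$ this is a finite-dimensional convex program. The function $\Theta$ is positive, nondecreasing and positively homogeneous.

\subsection{Coefficients of a common kernel}\label{s23}

Suppose that $P_k=P$ for all $k$. We then drop the index $k$ from $c,d,I,J$ and consider flows on $\mc S\times\mc X$. The coefficients $C$ and $D$ in \eqref{EB} are the maxima of $I$ and $J$ over balanced flows of unit mass. We assume $C>0$, which implies $D>0$. For $r,e\ge0$ let
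\begin{align}
N(r,e)&=\min\big\{|m|+|m'|\ :\ m+m'\text{ balanced},\ I(m)\ge r,\ J(m')\ge e\big\},\label{Ndef}\\
D_0&=\max\big\{J(m')\ :\ m+m'\text{ balanced},\ |m|+|m'|=1,\ I(m)=C\big\}.\label{D0def}
\end{align}
Thus $D_0\in[0,D]$ is the speed at which one code can confirm while another communicates at full capacity.

For $h:\mc S\to\mathbb R$, write $Ph(s,x)=\sum_{s_+,y}P(s_+,y|s,x)h(s_+)$, and $Ph(s,u)$ for its average under an input law $u$. The \emph{relative value functions} $h_C$ and $h_D$ solve
\begin{align}
C+h_C(s)&=\max_u\,\big[c(s,u)+Ph_C(s,u)\big],\label{OEC}\\
D+h_D(s)&=\max_x\,\big[d(s,x)+Ph_D(s,x)\big].\label{OED}
\end{align}
They exist and are unique up to additive constants (Lemma~\ref{lOE}).

\subsection{Interleaved schemes and main results}

The messages $W_k$ are uniform on finite sets $\mc W_k$, and independent of each other and of the initial state $S_1$. Put $Z_t=(S_{t+1},Y_t)$. Let $\mc G_t$ be the $\sigma$-field generated by the public history $(S_1,Z_1,\dots,Z_t)$, and $\mc H_t$ the one generated by $\mc G_t$ and all the messages.

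\begin{definition}
An \emph{interleaved scheme} specifies, for every $t\ge1$, an active encoder $A_t\in[K]$ as a function of $(S_1,Z_1,\dots,Z_{t-1})$, and an input $X_t$ as a function of that history and of $W_{A_t}$. Given $\mc H_{t-1}$, the pair $Z_t$ has law $P_{A_t}(\cdot|S_t,X_t)$. The scheme also specifies a $(\mc G_t)$-stopping time $T$ of finite mean and $\mc G_T$-measurable estimates $\Psi_k$. Its error probabilities are $p_k=\P(\Psi_k\ne W_k)$.

The pair $(\bR,\bE)$ is \emph{achievable} if some sequence of schemes has $\E[T]\to\infty$ and
\[
\liminf\frac{\log|\mc W_k|}{\E[T]}\ge R_k,\qquad \liminf\frac{-\log p_k}{\E[T]}\ge E_k,\qquad k\in[K].
\]
\end{definition}

In \cite{CYT} the receiver sees $S_{t+1}$ one step later. That convention changes $T$ by at most one.

\begin{theorem}\label{t1}
Under Assumption~\ref{ass}, a pair $\bR,\bE\in(0,\infty)^K$ is achievable if and only if $\Theta(\bR,\bE)\le1$.
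\end{theorem}

\begin{theorem}\label{t2}
Under Assumption~\ref{ass}, suppose that the kernel is common, $C>0$, and $E_k=E$ for all $k$. With $R_{\min}=\min_kR_k$ and $R_\Sigma=\sum_kR_k$,
\[
\Theta(\bR,\bE)=\frac{R_{\min}}C+N\big(R_\Sigma-R_{\min},(K-1)E\big)+\frac ED .
\]
\end{theorem}

To compare with \eqref{EB}, we normalize by the number $\E[T]/K$ of channel uses per message. For $0<R<C$, let $E^{(K)}(R)$ be the largest $E$ such that the rates $R_k=R/K$ and exponents $E_k=E/K$ are achievable. By Theorems~\ref{t1} and~\ref{t2}, it is the solution $E$ of
\begin{equation}\label{main}
\frac1K\Big(\frac RC+\frac ED\Big)+\Big(1-\frac1K\Big)N(R,E)=1 .
\end{equation}
In this normalization, sending the messages one after another gives $E_B(R)$. A single encoder holding all $K$ messages would reach $KE_B(R)$.

\begin{theorem}\label{t3}
Under Assumption~\ref{ass}, suppose that the kernel is common, $C>0$ and $K\ge2$.
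\begin{enumerate}
\item For all $R\in(0,C)$,
\[
E_B(R)\le E^{(K)}(R)\le \overline E^{(K)}(R):=\min\Big\{KE_B(R),\ D\Big(1-\frac R{KC}\Big)\Big\},
\]
and hence $R/C+E^{(K)}(R)/D\le 2K/(K+1)$. Both upper bounds are sharp: along a family of two-state binary channels, $E^{(K)}/\overline E^{(K)}\to1$ uniformly on $(0,C)$.
\item If $h_C/C-h_D/D$ is constant, then $E^{(K)}=E_B$. Otherwise $E^{(K)}(R)>E_B(R)$ for every $R\in(0,C)$.
\item For $R\in(0,C)$, we have $E^{(K)}(R)=KE_B(R)$ if and only if $R/C\ge KD/(KD+D_0)$. Moreover, $D_0>0$ if and only if there are $s,x$ with $d(s,x)>0$ such that the point mass at $x$ attains the maximum in \eqref{OEC} at $s$. Without ISI, $D_0=0$.
\end{enumerate}
\end{theorem}

For different kernels, the minimization over orders in \eqref{Theta} is intrinsically hard.

\begin{theorem}\label{t4}
Given $K$, rational kernels satisfying Assumption~\ref{ass}, and rationals $R,E>0$, it is NP-hard to decide whether the rates $R_k=R$ and exponents $E_k=E$ are achievable. This holds already for binary inputs, ternary outputs and i.i.d.\ states.
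\end{theorem}

\section{A lower bound on the transmission time}\label{s3}

Fix $\bR,\bE\in(0,\infty)^K$ and $b>0$. In this section $n$ is a large real number, and we consider any scheme with
\begin{equation}\label{hyp}
\log|\mc W_k|\ge nR_k,\qquad p_k\le e^{-nE_k},\qquad k\in[K].
\end{equation}
``With high probability'' means with probability $1-O(n^{-1/3})$, uniformly over such schemes. An \emph{interval} is a set $V=\{a+1,\dots,a'\}$ with integers $0\le a\le a'\le bn$. Its empirical measure is
\[
\nu_V(s,k,x,z)=\frac1n\,\#\big\{t\in V:(S_t,A_t,X_t,Z_t)=(s,k,x,z)\big\},
\]
and $m_V$ is the flow obtained by summing over $z$. For a flow $m$ we write $(mP)(s,k,x,z)=m(s,k,x)P_k(z|s,x)$. The lemmas below hold for all intervals at once, so they apply to intervals with random endpoints. Their proofs are in Appendix~\ref{appA}.

\begin{lemma}\label{lemp}
With high probability, $\|\nu_V-m_VP\|_\infty\le2n^{-1/3}$ for all intervals $V$.
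\end{lemma}

\subsection{A bound for the communication phase}

Let $\pi^k_t(w)=\P(W_k=w\,|\,\mc G_t)$. For nonnegative $\nu$ vanishing wherever $P_k(z|s,x)=0$, put
\[
\hat I_k(\nu)=\sum_{s,x,z}\nu(s,k,x,z)\log\frac{P_k(z|s,x)\,\nu(s,k)}{\nu(s,k,z)},
\]
where terms of zero mass are omitted. This is a linear function plus terms of the form $\pm\, v\log v$, so it is continuous. Also $\hat I_k(mP)=I_k(m)$.

\begin{lemma}\label{lcom}
With high probability, for all $k$ and all intervals $V=\{a+1,\dots,a'\}$,
\[
\log\pi^k_{a'}(W_k)-\log\pi^k_a(W_k)\le n\hat I_k(\nu_V)+n^{2/3}.
\]
\end{lemma}

\subsection{A bound for the confirmation phase}

Once the posterior of the true message is large, we follow its log-odds
\[
L^k_t=\log\frac{\pi^k_t(W_k)}{1-\pi^k_t(W_k)} .
\]

\begin{lemma}\label{lconf}
Almost surely $|L^k_t-L^k_{t-1}|\le\log(1/\lambda)$. With high probability, for all $k$ and all intervals $V=\{a+1,\dots,a'\}$,
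\[
L^k_{a'}-L^k_a\le nJ_k(m_V)+2n^{2/3}\qquad\text{and}\qquad L^k_T\ge nE_k-\log(2n).
\]
\end{lemma}

\subsection{Burnashev bound for shared Markov channels}

\begin{theorem}\label{tconv}
If $b<\Theta(\bR,\bE)$, then $\P(T\le bn)=O(n^{-1/3})$, uniformly over schemes satisfying \eqref{hyp}.
\end{theorem}

\begin{proof}
Call a sample path \emph{typical} if it satisfies the conclusions of Lemmas~\ref{lemp}--\ref{lconf} and uses only transitions of positive probability. It suffices to show that, for large $n$, no scheme has a typical path with $T\le bn$. Suppose instead that such schemes and paths exist along a sequence $n\to\infty$.

On each of these paths let $\tau_k=\min\{t:L^k_t\ge0\}$. For large $n$ we have $L^k_0<0<L^k_T$. Therefore
\[
1\le\tau_k\le T,\qquad \pi^k_{\tau_k}(W_k)\ge\tfrac12,\qquad L^k_{\tau_k}\le\log(1/\lambda).
\]
Arrange the $\tau_k$ in order as $t_1\le\dots\le t_K$, and choose a permutation $\sigma$ with $t_{\sigma(k)}=\tau_k$. Put $t_0=0$ and $t_{K+1}=T$. For $0\le j\le K$, let $\nu_j$ and $m_j$ be the empirical measure and flow of $\{t_j+1,\dots,t_{j+1}\}$.

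We have $\pi_0^k(W_k)\le e^{-nR_k}$. Applying Lemma~\ref{lcom} to each of the intervals before $\tau_k$, and Lemma~\ref{lconf} to $\{\tau_k+1,\dots,T\}$, gives
\begin{align}
nR_k-\log2&\le n\sum_{j<\sigma(k)}\hat I_k(\nu_j)+Kn^{2/3},\label{c1}\\
nE_k-\log(2n/\lambda)&\le n\sum_{j\ge\sigma(k)}J_k(m_j)+2n^{2/3}.\label{c2}
\end{align}

Since $\sum_j|m_j|=T/n\le b$, we may pass to a subsequence on which $\sigma$ is constant and each $m_j$ converges to a flow $\bar m_j$. By Lemma~\ref{lemp}, $\nu_j\to\bar m_jP$. In any interval, the number of times $t$ with $S_t=s$ and the number with $S_{t+1}=s$ differ by at most one. Hence each $\bar m_j$ satisfies \eqref{balance}. Dividing \eqref{c1} and \eqref{c2} by $n$ and taking limits gives \eqref{plan}. We have found a plan of total mass at most $b<\Theta(\bR,\bE)$, a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{t1}]
Take a sequence of schemes achieving $(\bR,\bE)$, set $n=\E[T]$, and let $0<\theta<1$. Eventually the schemes satisfy \eqref{hyp} for $(\theta\bR,\theta\bE)$. If $b<\theta\,\Theta(\bR,\bE)$, Theorem~\ref{tconv} gives $n=\E[T]\ge bn(1-o(1))$, so $b\le1$. Letting $\theta\to1$ yields $\Theta(\bR,\bE)\le1$.
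\end{proof}

\section{Markov decision problems with two rewards}\label{s4}

In this section the kernel is common and $C>0$. Feasible pairs in \eqref{Ndef} can be scaled and added, so $N$ is positively homogeneous, nondecreasing and subadditive. Every feasible pair satisfies $I(m)\le I(m+m')\le C|m+m'|$, and likewise $J(m')\le D|m+m'|$. On the other hand, we may take $m$ and $m'$ to be separately balanced and optimal. Hence
\begin{equation}\label{Nbounds}
\max\Big\{\frac rC,\frac eD\Big\}\le N(r,e)\le\frac rC+\frac eD .
\end{equation}
In particular $N(r,0)=r/C$, $N(0,e)=e/D$, and $N$ is Lipschitz. The left side of \eqref{main} is thus continuous, strictly increasing and unbounded in $E$. It equals $R/C<1$ at $E=0$, so \eqref{main} has exactly one solution.

\subsection{The optimal order: proof of Theorem~\ref{t2}}

Each message is a job with two consecutive operations, as in Johnson's scheduling problem \cite{Johnson}, although here both operations share one channel.

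For the lower bound, take any plan and put
\[
r_j=\sum_{k:\,\sigma(k)>j}I_k(m_j),\qquad e_j=\sum_{k:\,\sigma(k)\le j}J_k(m_j).
\]
Sum $m_j(\cdot,k,\cdot)$ over each of these two groups of encoders. By superadditivity of $I$, this gives a feasible pair for $N(r_j,e_j)$, so $|m_j|\ge N(r_j,e_j)$. We have $e_0=r_K=0$. The constraints \eqref{plan} for the first and the last encoder give $r_0\ge R_{\min}$ and $e_K\ge E$. Therefore
\[
\sum_{j=0}^K|m_j|\ge\frac{R_{\min}}C+\Big[N(r_0-R_{\min},0)+\sum_{j=1}^{K-1}N(r_j,e_j)+N(0,e_K-E)\Big]+\frac ED .
\]
Since $\sum_jr_j\ge R_\Sigma$ and $\sum_je_j\ge KE$, the bracket is at least $N(R_\Sigma-R_{\min},(K-1)E)$.

For the upper bound, label the encoders so that $R_1\le\dots\le R_K$, and let $\sigma$ be the identity. In stage $0$, give encoder $1$ a balanced flow of mass $R_1/C$ that is optimal for $I$. In stage $K$, give encoder $K$ a balanced flow of mass $E/D$ that is optimal for $J$. This settles $K=1$.

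For $K\ge2$, let $\bar R=(R_2+\dots+R_K)/(K-1)$ and let $(m,m')$ attain $N(\bar R,E)$. For $1\le j\le K-1$ and $2\le k\le K$, let $\theta_{jk}\bar R$ be the length of
\[
\big[(j-1)\bar R,\ j\bar R\big]\cap\big[R_2+\dots+R_{k-1},\ R_2+\dots+R_k\big].
\]
Then $\sum_k\theta_{jk}=1$ and $\sum_j\theta_{jk}\bar R=R_k$. The ordering of the rates gives $R_2+\dots+R_k\le(k-1)\bar R$, so $\theta_{jk}=0$ for $j\ge k$. In stage $j$, give $m'$ to encoder $j$ and $\theta_{jk}m$ to each encoder $k>j$. Each of these stages is balanced, because its pieces add up to $m+m'$, and \eqref{plan} holds. The total mass is $R_1/C+(K-1)N(\bar R,E)+E/D$, as required. \qed

\subsection{The optimality equations}

For a flow $m$ put $\Delta_h(m)=\sum_{s,x}m(s,x)\,[Ph(s,x)-h(s)]$. The flow is balanced exactly when $\Delta_h(m)=0$ for all $h$. The next lemma is standard in average-reward control, and Appendix~\ref{appB} gives a short proof.

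\begin{lemma}\label{lOE}
Equations \eqref{OEC} and \eqref{OED} have solutions, unique up to additive constants, and have none if $C$ or $D$ is replaced by another number. For every flow $m$,
\begin{equation}\label{dual}
I(m)+\Delta_{h_C}(m)\le C|m|,\qquad J(m)+\Delta_{h_D}(m)\le D|m| .
\end{equation}
The first is an equality if and only if $m(s,\cdot)/m(s)$ is a maximizer in \eqref{OEC} whenever $m(s)>0$. The second is an equality if and only if $m$ is supported on maximizers in \eqref{OED}.
\end{lemma}

\subsection{Proof of Theorem~\ref{t3}}

\emph{Part 1.} Inserting the upper bound of \eqref{Nbounds} in \eqref{main} gives $E^{(K)}\ge E_B$. If $N$ is replaced by its lower bound, \eqref{main} becomes
\[
\max\Big\{\frac RC+\frac E{KD},\ \frac R{KC}+\frac ED\Big\}=1,
\]
whose solution is $\overline E^{(K)}(R)$. Thus $E^{(K)}\le\overline E^{(K)}$. Both terms of this maximum are at most $1$ at $E=E^{(K)}(R)$, and adding them gives the bound $2K/(K+1)$.

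If $D_0>0$, scaling an optimal pair in \eqref{D0def} shows that $N(r,e)\le\max\{r/C,e/D_0\}$. The left side of \eqref{main} is then at most $1$ at $E=(D_0/D)\overline E^{(K)}(R)$, so
\begin{equation}\label{sandwich}
E^{(K)}(R)\ge\frac{D_0}D\,\overline E^{(K)}(R).
\end{equation}
Section~\ref{ex2} gives two-state binary channels with $D_0/D\to1$. Sharpness of $2K/(K+1)$ follows by taking $R/C=K/(K+1)$.

\medskip\noindent
\emph{Part 2.} Let $g=h_C/C-h_D/D$. If $m+m'$ is balanced, then $\Delta_{h_D}(m')=-\Delta_{h_D}(m)$, and \eqref{dual} gives
\begin{equation}\label{gap}
\frac{I(m)}C+\frac{J(m')}D\le|m|+|m'|-\Delta_g(m).
\end{equation}
If $g$ is constant, then $\Delta_g=0$. Hence $N(r,e)=r/C+e/D$ and $E^{(K)}=E_B$.

Suppose that $g$ is not constant. Choose maximizers $u(s)$ in \eqref{OEC} and $x(s)$ in \eqref{OED}, and let
\[
\mc S'=\{s:Pg(s,u(s))<g(s)\}.
\]
This set is nonempty, because a subharmonic function of a finite irreducible chain is constant. Take the balanced unit flow of the policy that uses $u(s)$ on $\mc S'$ and $x(s)$ elsewhere. Let $m$ be its part on $\mc S'$ and $m'$ the rest. Then \eqref{gap} is an equality and $\Delta_g(m)<0$. So $(r_0,e_0)=(I(m),J(m'))$ satisfies
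\[
N(r_0,e_0)\le1<r_0/C+e_0/D .
\]
For any $r,e>0$ and small $\theta>0$, subadditivity and \eqref{Nbounds} now give
\[
N(r,e)\le\theta+\frac{r-\theta r_0}C+\frac{e-\theta e_0}D<\frac rC+\frac eD .
\]
The left side of \eqref{main} is therefore less than $1$ at $E=E_B(R)$, and $E^{(K)}(R)>E_B(R)$.

\medskip\noindent
\emph{Part 3.} The value $E=KE_B(R)$ solves \eqref{main} exactly when $N(R,E)=R/C$. By \eqref{D0def}, \eqref{Nbounds} and scaling, this holds exactly when $E\le D_0R/C$. That is the stated condition on $R$.

Let $(m,m')$ attain $D_0>0$. Apply the first inequality of \eqref{dual} to $m$, and separately to each atom of $m'$, on which $I$ vanishes. The sum of these inequalities reads $C\le C$, so each is an equality. Thus the point mass at $x$ is a maximizer at $s$ whenever $m'(s,x)>0$, and one such pair has $d(s,x)>0$.

Conversely, given such a pair $(s,x)$, take a policy of maximizers in \eqref{OEC} that sends $x$ in state $s$. Its balanced unit flow has information $C$, to which state $s$ contributes nothing. Assigning the mass at $s$ to $m'$ and the rest to $m$ shows that $D_0>0$.

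Without ISI, $Ph_C(s,u)$ does not depend on $u$. A point mass is then a maximizer only if $\max_uc(s,u)=0$, in which case $d(s,\cdot)=0$. \qed

\section{An asymptotically optimal scheme}\label{s5}

We run $K$ staggered copies of the Yamamoto--Itoh scheme \cite{YI}, with random codes and threshold decoding \cite{Shannon}. Suppose that $\Theta=\Theta(\bR,\bE)\le1$, and let $(\sigma,m_0,\dots,m_K)$ be an optimal plan. Fix $\delta>0$ with $2\delta<\min_k\min\{R_k,E_k\}$, and let $\mc W_k=\{1,\dots,\lceil e^{n(R_k-2\delta)}\rceil\}$. Transmission proceeds in epochs. An epoch has $K+1$ stages, and stage $j$ lasts $\lceil n|m_j|\rceil$ channel uses.

For each time $t$ in stage $j$ and each state $s$, draw
\begin{itemize}
\item an encoder $\alpha_t(s)$ with law $m_j(s,k)/m_j(s)$;
\item for each $k$ with $m_j(s,k)>0$ and each $w\in\mc W_k\cup\{0\}$, a letter $\xi_{k,t}(s,w)$ with law $m_j(s,k,\cdot)/m_j(s,k)$.
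\end{itemize}
All these variables, which we call the \emph{tables}, are independent, also across epochs. They are known to every terminal and will be fixed at the end. The active encoder is $A_t=\alpha_t(S_t)$.

\medskip\noindent{\bf Communication phase.}
In stages $j<\sigma(k)$, encoder $k$ sends $\xi_{k,t}(S_t,W_k)$ when it is active. Let $q_{j,k}(\cdot|s)=\sum_xm_j(s,k,x)P_k(\cdot|s,x)/m_j(s,k)$. After stage $\sigma(k)-1$ every terminal computes
\[
i_k(w)=\sum\log\frac{P_k(Z_t|S_t,\xi_{k,t}(S_t,w))}{q_{j,k}(Z_t|S_t)},\qquad w\in\mc W_k .
\]
The sum runs over the slots used so far by encoder $k$ in this epoch, and $j$ is the stage of slot $t$. The tentative decision $\hat W_k$ is the first $w$ with $i_k(w)\ge n(R_k-\delta)$, or $1$ if there is none.

\medskip\noindent{\bf Confirmation phase.}
Let $f_k(s,x)$ be an input $x'$ attaining $d_k(s,x)$. When encoder $k$ is active in a stage $j\ge\sigma(k)$, put $U_t=\xi_{k,t}(S_t,0)$. The encoder sends $U_t$ if $\hat W_k=W_k$, and $f_k(S_t,U_t)$ otherwise. Summing over these slots, let
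\[
\Lambda_k=\sum\log\frac{P_k(Z_t|S_t,U_t)}{P_k(Z_t|S_t,f_k(S_t,U_t))}.
\]
If $\Lambda_k\ge n(E_k-\delta)$ for all $k$ at the end of the epoch, transmission stops with $\Psi_k=\hat W_k$. Otherwise a new epoch begins with the same messages. Let $\kappa$ be the number of epochs used.

\begin{proposition}\label{pach}
There are $\eta_n\to0$ and, for each large $n$, a choice of the tables such that
\[
\E[\kappa]\le\frac1{1-\eta_n},\qquad p_k\le\frac{e^{-n(E_k-\delta)}}{1-\eta_n},\quad k\in[K].
\]
\end{proposition}

\begin{proof}
Consider one epoch with random tables, given the messages and the state at which it starts. Compare it with an ideal epoch in which confirming encoders always send $U_t$.

In a nonempty stage $j$ of the ideal epoch, $(S_t,A_t,X_t,Z_t)$ is a finite Markov chain. It is irreducible on the support of its invariant law $m_jP/|m_j|$, and its law does not depend on the messages. By the ergodic theorem, uniformly in the initial state,
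\[
\frac{i_k(W_k)}n\to\sum_{j<\sigma(k)}I_k(m_j)\ge R_k,\qquad
\frac{\Lambda_k}n\to\sum_{j\ge\sigma(k)}J_k(m_j)\ge E_k
\]
in probability. For a message $w\ne W_k$, the letters $\xi_{k,t}(\cdot,w)$ are independent of the ideal trajectory, so $\E[e^{i_k(w)}]=1$. By Markov's inequality, some wrong message of encoder $k$ reaches its threshold with probability at most $(|\mc W_k|-1)e^{-n(R_k-\delta)}\le e^{-n\delta}$.

Hence, with probability at least $1-\eta_n$ for some $\eta_n\to0$, all tentative decisions in the ideal epoch are correct and all tests are passed. Drive the real epoch by the same tables and channel noise. On this event it coincides with the ideal one, by induction on time. Each epoch has fresh tables, so it ends the transmission with conditional probability at least $1-\eta_n$. The mean of $\kappa$, averaged over the tables, is thus at most $1/(1-\eta_n)$. Fix tables for all epochs for which $\E[\kappa]\le1/(1-\eta_n)$.

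For these tables, condition on the messages and on the history up to the moment when $\hat W_k$ is formed in epoch $\ell$. Suppose that $\hat W_k\ne W_k$. In each later slot of encoder $k$ in this epoch, $Z_t$ has conditional law $P_k(\cdot|S_t,f_k(S_t,U_t))$, whatever the other encoders do. So $e^{\Lambda_k}$ has conditional mean one, and its test is passed with probability at most $e^{-n(E_k-\delta)}$. Summing over epochs gives
\[
p_k\le e^{-n(E_k-\delta)}\sum_{\ell\ge1}\P(\kappa\ge\ell)=e^{-n(E_k-\delta)}\,\E[\kappa].\qedhere
\]
\end{proof}

An epoch lasts between $n\Theta$ and $n\Theta+K+1$ channel uses, so $\E[T]/n\to\Theta\in(0,1]$. The rates $R_k-2\delta$ and exponents $E_k-\delta$ are therefore achievable. A diagonal sequence with $\delta\to0$ completes the proof of Theorem~\ref{t1}.

\section{Examples}\label{s6}

The first two examples belong to the family in Section~6 of \cite{CYT}. The states are $G$ and $B$, and in state $s$ the output is that of a binary symmetric channel (BSC) with crossover probability $p_s$. Independently of the output, input $x$ moves the state from $G$ to $B$ with probability $\alpha_x$, and from $B$ to $G$ with probability $\beta_x$.

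\subsection{Channels without ISI}

Consider a common kernel without ISI, with stationary state law $\mu$. Put $C_s=\max_uc(s,u)$ and $D_s=\max_xd(s,x)$. Then $N(r,e)$ is the least $t$ such that
\[
r\le t\sum_s\mu(s)(1-\theta_s)C_s,\qquad e\le t\sum_s\mu(s)\theta_sD_s
\]
for some $\theta_s\in[0,1]$. Confirmation should thus be given to the states with the largest ratio $D_s/C_s$. By \eqref{OEC} and \eqref{OED}, the function $g=h_C/C-h_D/D$ satisfies $g(s)-Pg(s)=C_s/C-D_s/D$. So interleaving helps unless $D_s$ is proportional to $C_s$.

The numerical example of \cite{CYT} without ISI has $p_G=0.001$, $p_B=0.1$ and $\mu(G)=0.3$. Here $C\approx0.463$ and $D\approx3.298$, while $D_G/C_G\approx10.06$ and $D_B/C_B\approx4.78$. As long as $e/r\le0.3D_G/(0.7C_B)$, all confirmation fits in state $G$, and
\[
N(r,e)=\frac rC+\chi\,\frac eD,\qquad \chi=\frac{C_G/C}{D_G/D}\approx0.708 .
\]
For $0.7C_B\approx0.258\le R<C$, equation \eqref{main} then gives
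\[
E^{(K)}(R)=\frac{K}{1+(K-1)\chi}\,E_B(R).
\]
Two interleaved codes raise the exponent by $17\%$, and the gain tends to $41\%$ as $K$ grows.

\subsection{Free confirmation with ISI}\label{ex2}

Take $\alpha_0=\alpha_1=\beta_1=0.1$, $\beta_0=\varepsilon\in(0,0.01]$, $p_G=0.01$ and $p_B=0.4$. The BSC in state $G$ has capacity $C_G\approx0.637$, and $d(G,x)=d_G:=0.98\log99\approx4.503$ for both inputs.

We claim that $C=C_G/2$, with $h_C(G)=5C_G$ and $h_C(B)=0$. At $G$ both sides of \eqref{OEC} equal $5.5\,C_G$. At $B$ the bracket in \eqref{OEC} equals
\[
C_G/2+c(B,u)-5C_G(0.1-\varepsilon)\,u(0).
\]
Mutual information is at most the average divergence from any fixed output law, so
\[
c(B,u)\le u(0)\,d(B,0),\qquad d(B,0)\le\log\tfrac{10}9+0.2\log1.5<0.19 .
\]
Since $5C_G(0.1-\varepsilon)>0.28$, the maximum is $C_G/2$ and is attained by always sending $1$. The claim follows from Lemma~\ref{lOE}.

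The capacity-achieving policy therefore spends half of its time in state $B$, sending $1$ in order to leave it. Those slots are free for confirmation, and
\[
D_0\ge\tfrac12d(B,1),\qquad d(B,1)=0.1\log\frac{0.1}\varepsilon+0.9\log\frac{0.9}{1-\varepsilon}+0.2\log1.5 .
\]
By Lemma~\ref{lOE}, $D$ is attained by a deterministic policy. Sending $1$ in state $B$ earns $(d_G+d(B,1))/2$. Sending $0$ keeps the channel in $G$ for at most $1/11$ of the time, and earns less than $d_G/11+0.19<d_G/2$. Hence $D=(d_G+d(B,1))/2$.

For $\varepsilon=10^{-3}$, two separate encoders are exactly as reliable as one joint encoder at all rates in $[0.96\,C,C)$. As $\varepsilon\to0$ we have $d(B,1)\to\infty$, so $D_0/D\to1$. Together with \eqref{sandwich}, this proves the sharpness claim in Theorem~\ref{t3}.

\subsection{A hard family: proof of Theorem~\ref{t4}}

We reduce from not-all-equal 3-satisfiability, which is NP-complete \cite{Schaefer}. An instance has $v\ge2$ variables and $q\ge1$ clauses of three literals. It asks for a truth assignment under which every clause has both a true and a false literal. Put
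\[
\omega=vq,\qquad \gamma=\frac1{20\omega},\qquad \theta=\frac\gamma{8\omega},\qquad M=\frac{3v}{\gamma\theta}.
\]
We use two binary-input channels. The first is a BSC with crossover probability $1/4$. It has capacity $c_1>1/8$, and the divergence between its rows is $d_1<1$. The second erases its input with probability $1-\theta$, and otherwise acts as a BSC with crossover probability $1/(1+2^M)$. It has capacity $c_2<\theta$ and divergence $d_2\ge\theta M/3$. Thus
\begin{equation}\label{small}
\omega c_2\le\gamma c_1,\qquad vd_1\le\gamma d_2 .
\end{equation}

There is one encoder for each of the $2v$ literals. There is a state of weight $1$ for each variable and for each clause, and a state $*$ of weight $(v-1)q$. The total weight is $\Omega=v+\omega$. States are i.i.d.\ with probabilities proportional to the weights, independently of earlier inputs and outputs. A literal sees the first channel in the state of its variable. It sees the second channel in $*$ and in the clauses containing it. In all other states its input is erased. Assumption~\ref{ass} holds, and the kernels have polynomial size.

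A flow $m$ is balanced exactly when each $m(s)$ is the weight of $s$ times $|m|/\Omega$. Call $|m|/\Omega$ its \emph{duration}. Let $t^*$ be the least total duration of a plan for the demands $R_k=c_1$ and $E_k=qd_2$.

Suppose that a valid assignment exists. Order the true literals first, and use only stages $0$, $v$ and $2v$, each of duration $1$. Give each variable state, with uniform input, to its true literal in stage $0$ and to its false literal in stage $v$. In stage $v$, give each clause to one of its true literals, and divide $*$ so that every true literal receives total weight $q$. In stage $2v$, do the same with the false literals. Assign the remaining states arbitrarily. This is a plan, so $t^*\le3$.

Suppose that no valid assignment exists, and take any plan. Lay its stages consecutively on a time axis $[0,t]$, spreading each flow uniformly over its duration. For each variable, call true the literal that comes first in $\sigma$. By \eqref{small}, the two literals of a variable together collect information at speed at most $(1+\gamma)c_1$. With $a=1/(1+\gamma)$, no true literal starts confirming before time $a$, and no false literal before time $2a$.

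Also by \eqref{small}, all encoders together collect divergence at speed at most $(\omega+\gamma)d_2$. A set of encoders containing no literal of some clause collects it at speed at most $(\omega-1+\gamma)d_2$. Since the assignment is not valid, one of two cases occurs.
\begin{itemize}
\item Some clause has no false literal. The false literals need divergence $\omega d_2$ in total, so $\omega\le(t-2a)(\omega-1+\gamma)$.
\item Some clause has no true literal. All the literals need divergence $2\omega d_2$ in total, so $2\omega\le a(\omega-1+\gamma)+(t-2a)(\omega+\gamma)$.
\end{itemize}
The first case gives $t\ge a(3+1/\omega)$ and the second gives $t\ge a(3+a/\omega)$. In both,
\[
t\ge a^2\Big(3+\frac1\omega\Big)\ge3\Big(1+\frac1{5\omega}\Big).
\]

Finally, compute in polynomial time rationals $R\le c_1/(3\Omega)$ and $E\le qd_2/(3\Omega)$, each within a factor $1+1/(10\omega)$ of its bound. By monotonicity and homogeneity, $\Theta\le1$ for these demands if a valid assignment exists, and $\Theta>1$ otherwise. Theorem~\ref{t1} completes the reduction. \qed

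\section{Conclusions}\label{s7}

We have characterized the rates and error exponents of separately encoded variable-length codes that share an ergodic Markov channel with observed state and finite divergences. For a common kernel, equal rates and equal exponents, the line of \cite{CYT} remains optimal under interleaving only when the normalized relative value functions of its two decision problems differ by a constant. Otherwise interleaving saves channel uses, by a factor that can approach $2K/(K+1)$ and cannot exceed it.

The converse uses the fact that the messages stay independent given the public history. This can fail when several encoders are heard in the same slot, and the general multiple-access problem remains open. It would also be of interest to give each message its own decoding time and to find the trade-off among the resulting delays.

\appendix

\section{Proofs for Section~\ref{s3}}\label{appA}

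Along a given public history the active encoders are determined. The likelihood of that history given the messages is therefore a product in which each factor involves one message. So the messages are conditionally independent given $\mc G_t$, and $\pi^k_t=\pi^k_{t-1}$ unless $A_t=k$. If $A_t=k$, let $x_t(w)$ be the input prescribed for message $w$. Bayes' rule gives
\begin{equation}\label{bayes}
\pi^k_t(w)=\pi^k_{t-1}(w)\,\frac{P_k(Z_t|S_t,x_t(w))}{Q_t(Z_t)},\qquad Q_t(z):=\P(Z_t=z\,|\,\mc G_{t-1}).
\end{equation}
By Assumption~\ref{ass}(ii), all posteriors are almost surely positive.

We also use Kolmogorov's maximal inequality in the following form. If a martingale starts at zero and its increments are bounded by a constant, then its absolute value exceeds $n^{2/3}$ at some time $t\le bn$ with probability $O(n^{-1/3})$.

\begin{proof}[Proof of Lemma~\ref{lemp}]
For each $(s,k,x,z)$, apply the maximal inequality to the $(\mc H_t)$-martingale
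\[
\sum_{i\le t}\mathbf 1\{(S_i,A_i,X_i)=(s,k,x)\}\,\big(\mathbf 1\{Z_i=z\}-P_k(z|s,x)\big).
\]
Its increment over an interval $V$ is $n(\nu_V-m_VP)(s,k,x,z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lcom}]
Fix $k$, an interval $V$ and a stochastic kernel $q(z|s)$. Since $A_t$ and $S_t$ are $\mc G_{t-1}$-measurable, the product of $q(Z_t|S_t)/Q_t(Z_t)$ over the $t\in V$ with $A_t=k$ has mean at most one. By Markov's inequality,
\begin{equation}\label{ville}
\sum_{t\in V:\,A_t=k}\log\frac{q(Z_t|S_t)}{Q_t(Z_t)}\le n^{2/3}
\end{equation}
except with probability $\exp(-n^{2/3})$.

There are polynomially many intervals, and polynomially many kernels $q$ whose rows are empirical distributions of at most $bn$ samples. So with high probability \eqref{ville} holds for all of them and all $k$. In particular it holds for $q(z|s)=\nu_V(s,k,z)/\nu_V(s,k)$, with a fixed point mass in the rows where $\nu_V(s,k)=0$. By \eqref{bayes},
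\[
\log\frac{\pi^k_{a'}(W_k)}{\pi^k_a(W_k)}
=\sum_{t\in V:\,A_t=k}\log\frac{P_k(Z_t|S_t,X_t)}{q(Z_t|S_t)}
+\sum_{t\in V:\,A_t=k}\log\frac{q(Z_t|S_t)}{Q_t(Z_t)} .
\]
The first sum is $n\hat I_k(\nu_V)$, and the second is at most $n^{2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lconf}]
If $A_t\ne k$, then $L^k_t=L^k_{t-1}$. If $A_t=k$, then \eqref{bayes} gives
\[
L^k_t-L^k_{t-1}=\log\frac{P_k(Z_t|S_t,X_t)}{Q'_t(Z_t)},\qquad
Q'_t=\sum_{w\ne W_k}\frac{\pi^k_{t-1}(w)}{1-\pi^k_{t-1}(W_k)}\,P_k(\cdot|S_t,x_t(w)).
\]
Numerator and denominator lie in $[\lambda,1]$ almost surely, which bounds the increments. The law $Q'_t$ is an $\mc H_{t-1}$-measurable mixture of rows of $P_k(\cdot|S_t,\cdot)$. By convexity of the divergence,
\[
\E\big[L^k_t-L^k_{t-1}\,\big|\,\mc H_{t-1}\big]\le\mathbf 1\{A_t=k\}\,d_k(S_t,X_t).
\]
The right side sums to $nJ_k(m_V)$ over $V$. The maximal inequality, applied to the martingale part of $L^k$, now gives the bound on $L^k_{a'}-L^k_a$.

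Finally, $\E[1-\pi^k_T(\Psi_k)]=p_k\le e^{-nE_k}$. Except with probability $1/n+e^{-nE_k}$, we therefore have both $\Psi_k=W_k$ and $1-\pi^k_T(\Psi_k)\le ne^{-nE_k}$. For large $n$ this last bound is at most $1/2$, and so $L^k_T\ge nE_k-\log(2n)$.
\end{proof}

\section{Proofs for Section~\ref{s4}}\label{appB}

\begin{proof}[Proof of Lemma~\ref{lOE}]
We treat \eqref{OEC}. The argument for \eqref{OED} is the same, with $\sum_xu(x)d(s,x)$ in place of $c(s,u)$.

The function $C|m|-I(m)$ is convex on the nonnegative orthant, and its minimum over balanced flows is $0$. The uniform policy gives a balanced flow in the interior of the orthant. A convex program with only affine constraints, a finite value and a feasible point in the interior of its domain has Lagrange multipliers \cite[Theorem~28.2]{Rockafellar}. Hence there is $h$ such that
\[
C|m|-I(m)-\Delta_h(m)\ge0\qquad\text{for all flows }m.
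\]
With $u_s=m(s,\cdot)/m(s)$, the left side equals
\begin{equation}\label{split}
\sum_{s:\,m(s)>0}m(s)\big[C+h(s)-c(s,u_s)-Ph(s,u_s)\big].
\end{equation}
Flows concentrated on one state show that each bracket is nonnegative for every $u_s$. An optimal balanced flow charges every state and makes \eqref{split} zero. So $h$ solves \eqref{OEC}. For any solution, \eqref{split} also gives \eqref{dual} and its case of equality.

Suppose that \eqref{OEC} holds with a constant $C'$ in place of $C$. The same computation shows that $I(m)\le C'$ for balanced unit flows, with equality for a policy of maximizers. Thus $C'=C$.

Finally, let $h$ and $h'$ be two solutions, and let $u(s)$ be a maximizer for $h$. Then $(h'-h)(s)\ge P(h'-h)(s,u(s))$ for all $s$. By irreducibility, $h'-h$ is constant.
\end{proof}

\end{document}
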